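# Observable POMDPs without Privileged Information: Polynomial Samples and Optimal Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Liu, Oikonomou and Zhang showed that a $\gamma$-observable partially observable Markov decision process (POMDP) of size $n$ can be learned from polynomially many episodes in time $n^{\tilde O(\gamma^{-4}\log n)}$, provided that the latent states are visible during training. We strengthen this theorem in two ways at once: our learner never sees a latent state, and it runs in time $n^{O(\gamma^{-1}\log n)}$. The number of episodes remains polynomial. Removing the privileged information answers a question of Golowich, Moitra and Rohatgi. The running time matches their lower bound under the Exponential Time Hypothesis. It is new even for a known model, where the best previous exponent grew as $\gamma^{-2}$. The main tool is a *rank collapse* theorem: a Bayes filter may need $\gamma^{-2}$ steps to forget its prior, but after about $\gamma^{-1}$ steps it remembers only $\lceil1/\gamma\rceil$ directions.

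## 1 Introduction

An agent in a POMDP acts on noisy observations of a hidden state. Without further structure, planning is intractable [6] and learning requires exponentially many episodes [7]. A widely studied remedy is *$\gamma$-observability* [5], which restricts the observation channel and leaves the dynamics arbitrary. Let $S,A,O$ be the numbers of states, actions and observations, $H$ the horizon, $\epsilon$ the accuracy, and $n=SAOH/\epsilon$.

Golowich, Moitra and Rohatgi gave quasi-polynomial algorithms for planning [2] and learning [3] under this condition. Their learner also uses quasi-polynomially many episodes, and they asked whether polynomially many suffice in quasi-polynomial time [3, after Theorem 3.1]. Cai, Liu, Oikonomou and Zhang [1] achieved this combination with *privileged information*, that is, with access to the latent state during training. Two questions remained. Is that access needed? And what is the right dependence of the exponent on $\gamma$?

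**Contributions.** We answer both questions. Our main result, Theorem 3, finds an $\epsilon$-optimal policy with probability $1-\delta$, without privileged information, using

$$\mathrm{poly}(S,A,O,H,1/\gamma,1/\epsilon)\log(1/\delta)\ \text{ episodes and }\ (AO)^{O(\gamma^{-1}\log n)}\,\mathrm{polylog}(1/\delta)\ \text{ time.}$$

Under the Exponential Time Hypothesis (ETH), no planner runs in time $(SAOH)^{o(\gamma^{-1}\log n)}$ [2, Theorem 6.4]. A known model can simulate episodes, so under randomized ETH our exponent is optimal, with or without privileged information. We also give a deterministic planner that meets this bound. When privileged information is available, the same time suffices with a number of episodes that does not depend on $\gamma$ (Theorem 2).

| Work | Access | Episodes | Time |
|---|---|---|---|
| [8, 9] | without PI | polynomial | intractable oracles |
| [3] | without PI | quasi-polynomial | $n^{O(\min\{\gamma^{-4}\log n,\ \gamma^{-2}\log^2n\})}$ |
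| [1] | with PI | polynomial | $n^{\tilde O(\gamma^{-4}\log n)}$ |
| [4] | known model | none | $n^{O(\gamma^{-2}\log(H/\epsilon))}$ |
| **Theorem 2** | with PI | polynomial, free of $\gamma$ | $n^{O(\gamma^{-1}\log n)}$ |
| **Theorem 3** | **without PI** | **polynomial** | $n^{O(\gamma^{-1}\log n)}$ |

*Table 1: Guarantees for $\gamma$-observable POMDPs with $1/\gamma\le n$. PI stands for privileged information.*

### 1.1 Related Work

**Planning under observability.** The algorithms of [1, 2, 3] use a window of recent history long enough for the filter to forget its prior. Such windows need length $\Omega(\gamma^{-2})$ [2]. Dobson, Jog and Shiu [4] recently avoided forgetting, by describing a belief through a window and a short vector of mixture weights, both of length $O(\gamma^{-2}\log(H/\epsilon))$. Our description has the same shape but comes from a different argument, which reaches $\gamma^{-1}$. Their result covers a larger class of channels. Its exponent also has no $\log S$ term, so it remains the better planning bound when $\log S\gg\gamma^{-1}\log(H/\epsilon)$.

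**Sample-efficient learning.** Polynomial sample bounds are known for revealing POMDPs [8, 9] and under hindsight observability [11], using optimization oracles with no known efficient implementation. Without state access, a polynomial dependence on the revealing constant is necessary [10].

**Techniques we build on.** We estimate the three-step moments used in [8]. As in [3], we add policies in rounds until no new latent state is found. We represent values by the link functions of [12], and use optimism under Bellman constraints as in [13]. Our planner is point-based value iteration [14], analyzed through a cover of beliefs as in [15]. Our games are solved in sequence form [16]. Decay of a second singular value is a known route to purification of quantum trajectories [17], and our potential has the form of Gurvits's capacity [18]. The new ingredients are the rank-dependent decay rate of Section 3 and the two linear programs of Section 5.

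## 2 Preliminaries

### 2.1 Partially Observable RL (with and without Privileged Information)

**Model.** A POMDP $\mathcal P$ has state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$, with $A,O\ge2$. It starts at $s_1\sim\mu_1$. At step $h\in[H]$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, picks $a_h$, and earns $r_h=r_h(s_h,o_h,a_h)\in[0,1]$. The next state is drawn from $\mathbb T_h(\cdot\mid s_h,a_h)$. This covers the reward conventions of both [1] and [3]. We regard $\mathbb O_h\in\mathbb R^{O\times S}$ and $\mathbb T_h(a)\in\mathbb R^{S\times S}$ as column-stochastic matrices.

**Policies and feedback.** Policies in $\Pi$ use past observations, past actions and private coins. Policies in $\Pi^{\rm gen}$ may also use the states. Let $v(\pi)$ be the expected total reward and $v^\star=\max_{\pi\in\Pi}v(\pi)$. A policy $\pi\in\Pi$ is *$\epsilon$-optimal* if $v(\pi)\ge v^\star-\epsilon$.

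A learner *without* privileged information plays policies in $\Pi$ and records observations, actions and rewards. A learner *with* privileged information, as in [1], plays policies in $\Pi^{\rm gen}$, sees the states and knows $r$. The second can simulate the first. Both know $S,A,O,H,\gamma$.

**Words and plans.** Let $\Sigma=\mathcal O\times\mathcal A$, and define

$$D_h(o)=\mathrm{diag}(\mathbb O_h(o\mid\cdot)),\qquad M_h(o,a)=\mathbb T_h(a)D_h(o),\qquad \rho_h(o,a)=\big(\mathbb O_h(o\mid s)\,r_h(s,o,a)\big)_s .$$

For a word $z=(o_t,a_t,\dots,o_{h-1},a_{h-1})$, put $M_z=M_{h-1}(o_{h-1},a_{h-1})\cdots M_t(o_t,a_t)$. The starting step is regarded as part of the word.

A *plan* is a nonnegative function $\nu$ on words with $\nu(\emptyset)=1$ and $\sum_a\nu(zoa)=\nu(z)$ for all $z,o$. Any randomized rule for acting from step $t$ gives a plan: $\nu(z)$ is the probability that it answers the observations of $z$ with the actions of $z$. Conversely, a plan is executed by playing $a$ with probability $\nu(zoa)/\nu(z)$. If $s_t\sim u$, then

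$$\mathbb P(z,\ s_h=\cdot)=\nu(z)M_zu.\tag{1}$$

Write $|X|$ for the sum of the absolute entries of a matrix. This norm is submultiplicative and dominates the spectral norm $\|X\|_2$. Since $\mathbb T_h(a)$ is stochastic and $\sum_oD_h(o)=I$,

$$\sum_{o,a}\nu(zoa)\,|M_h(o,a)X|\le\nu(z)\,|X|,\tag{2}$$

with equality when $X\ge0$.

Given a length $L$, let $t(h)=\max\{1,h-L\}$. The set $\mathcal Z_h$ of *windows* consists of the words covering steps $t(h),\dots,h-1$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and $C$ denotes an absolute constant. We write $e_s$ for a basis vector and $\sigma_i$ for the $i$-th largest singular value, taken to be zero beyond the rank. Running times omit polynomial factors in the bit length of the input numbers.

### 2.2 The Observability Assumption

**Assumption 1 ($\gamma$-observability [5, 2]).** For some $\gamma\in(0,1]$, all $h\in[H]$ and all distributions $b,b'$ on $\mathcal S$, we have $\|\mathbb O_h(b-b')\|_1\ge\gamma\|b-b'\|_1$.

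This is our only assumption, and it is in force from now on. We use it through the following lemma, proved in Appendix A.

**Lemma 1.** Let $\kappa=3/\gamma$ and $h\in[H]$.

(a) Every $v\in\mathbb R^S$ satisfies $\|v\|_1\le\kappa\|\mathbb O_hv\|_1$.

(b) Every $\phi\in\mathbb R^S$ has a *link* $f\in\mathbb R^O$ with $\mathbb O_h^\top f=\phi$ and $\|f\|_\infty\le\kappa\|\phi\|_\infty$.

(c) If vectors $(N_s)_{s\in\mathcal S}$ in a Euclidean space sum to zero, then $\sum_o\|\sum_s\mathbb O_h(o\mid s)N_s\|\ge\gamma\sum_s\|N_s\|$.

## 3 Revisiting Filter Stability: Rank Collapse

The filter has forgotten its prior when $M_z$ is close to rank one. An algorithm needs much less. If $M_z$ is close to rank $k$, the earlier history can be summarized by $k$ numbers. The next theorem shows that this happens much sooner. The proofs for this section are in Appendix A.

**Theorem 1 (Rank collapse).** Let $\psi(u)=u-\log(1+u)$, and for an integer $k\ge1$ let $c_k=\psi(\gamma k)/(3(k+1))$. For every starting step, length $\ell$ and plan $\nu$,

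$$\sum_{z\in\Sigma^\ell}\nu(z)\,\sigma_{k+1}(M_z)\le 2S\,e^{-c_k\ell/2}.$$

Moreover $c_1\ge\gamma^2/20$, and $c_k\ge\gamma/30$ for $k=\lceil1/\gamma\rceil$.

A rate of order $\gamma$ is best possible for every $k<S$. Indeed, suppose the state never moves, and each observation reveals it with probability $\gamma$ and is otherwise blank. Then an all-blank word has $M_z=(1-\gamma)^\ell I$.

The case $k=1$ already improves both window lengths obtained in [2], which are of order $\gamma^{-4}\log(S/\epsilon)$ and $\gamma^{-2}\log^2(S/\epsilon)$.

**Corollary 1.** Let $s_t\sim b$ and follow any plan for $\ell$ steps. The conditional laws of $s_{t+\ell}$ computed from $b$ and from the uniform prior have expected $\ell_1$ distance at most $4S^{5/2}e^{-\gamma^2\ell/40}$.

## 4 Provably Optimal-Time Planning and Learning with Privileged Information

Take $k=\lceil1/\gamma\rceil$. By Theorem 1, beliefs lie on average near a union of $k$-dimensional subspaces, one for each short window. That union has a small net. The same holds in any nearby model, even one that is not observable. The proofs for this section are in Appendix B.

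**Proposition 1 (Planning in an approximate model).** Let $\xi\in(0,1/2]$, and let $\hat{\mathcal P}$ have the same spaces and rewards as $\mathcal P$. Suppose that, for every $\pi\in\Pi^{\rm gen}$, the laws of $(s_{1:H},o_{1:H},a_{1:H})$ in the two models are within $\ell_1$ distance $\xi$. Given $\hat{\mathcal P}$, a deterministic algorithm finds a $CS^{5/2}H^2\xi$-optimal policy of $\mathcal P$ in time $\mathrm{poly}(H)(AO)^{C\gamma^{-1}\log(S/\xi)}$.

**Theorem 2.** Let $T=(AO)^{C\gamma^{-1}\log(SH/\epsilon)}$.

(a) Given $\mathcal P$, an $\epsilon$-optimal policy can be computed deterministically in time $T$.

(b) With privileged information, an $\epsilon$-optimal policy can be learned with probability $1-\delta$ in time $T\,\mathrm{polylog}(1/\delta)$. The number of episodes is $\mathrm{poly}(S,A,O,H,\log\frac1{\epsilon\delta})\,\epsilon^{-2}$, independently of $\gamma$.

## 5 Provable Learning without Privileged Information

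Without states, the natural objects to estimate are signed operators on observation space. Their errors can grow exponentially under multiplication, so we never multiply them. Instead, one linear program finds the subspaces of Theorem 1, and a second uses them to compress an optimistic dynamic program. Whenever either is inaccurate, it returns a policy that reaches a new latent state. The proofs for this section are in Appendix C.

Write $x\lesssim y$ for $x\le(SAOH/\gamma)^Cy$. For a small $\alpha>0$ chosen at the end, set

$$\beta=\alpha^2,\qquad\zeta=\alpha^4,\qquad B=\kappa H,\qquad k=\lceil1/\gamma\rceil,\qquad L=\lceil60\gamma^{-1}\log(1/\beta)\rceil .$$

If $1/\gamma>H$, use $k=1$ and $L=H$ instead. The exponents hidden in $\lesssim$ never depend on $\alpha$.

**Algorithm 1.** Start with a list $\Psi$ containing the uniformly random policy. Repeat the following for $2SH+1$ rounds.

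1. Estimate the moments of Section 5.1 under the uniform mixture $\bar\pi$ of $\Psi$.
2. Solve the games of Section 5.2, obtaining matrices $R_z$ and policies $\pi^{(2)},\dots,\pi^{(H)}$.
3. Run the dynamic program of Section 5.3, obtaining a candidate policy $\hat\pi$.
4. Append $\hat\pi,\pi^{(2)},\dots,\pi^{(H)}$ to $\Psi$.

Finally, estimate the value of each candidate to within $\epsilon/4$ by rollouts, and return the best one.

### 5.1 Moments and Quiet Rounds

Let $d_h$ be the law of $s_h$ under $\bar\pi$. For $h\ge2$, let $U_h\in\mathbb R^{\mathcal S\times\Sigma}$ have column $(o',a')$ equal to $M_{h-1}(o',a')d_{h-1}$. Let every column of $U_1$ be $\mu_1$. With the convention $\mathbb O_{H+1}=0$, the *moments* are

$$X_h=\mathbb O_hU_h,\qquad Y_h(o,a)=\mathbb O_{h+1}M_h(o,a)U_h,\qquad W_h(o,a)=\rho_h(o,a)^\top U_h .$$

They can be estimated without seeing states. Follow $\bar\pi$ for the first $h-2$ actions, then force $a_{h-1}=a'$ and $a_h=a$. The entries in column $(o',a')$ are the means of $\mathbf 1[o_{h-1}=o']$ times, respectively,

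$$\mathbf 1[o_h=\cdot],\qquad \mathbf 1[o_h=o,\ o_{h+1}=\cdot],\qquad \mathbf 1[o_h=o]\,r_h .$$

For $h=1$, omit $a'$ and the first indicator. By Hoeffding's inequality and a union bound, $\lesssim\zeta^{-2}\log(1/\delta)$ fresh episodes per round ensure that, with probability $1-\delta/2$, in all rounds and for all $h$,

$$|\hat X_h-X_h|+\sum_{o,a}\Big(|\hat Y_h(o,a)-Y_h(o,a)|+|\hat W_h(o,a)-W_h(o,a)|\Big)\le\zeta.\tag{3}$$

We assume (3) below. For the analysis only, define the sets of *known* states

$$K_h^\theta=\Big\{s:\max_{\pi\in\Psi}\mathbb P^\pi(s_h=s)\ge\theta\Big\},\qquad\theta\in\{\alpha,\beta\}.$$

A round is *quiet* if its last step changes none of these sets. The sets only grow and their total size is at most $2SH$, so some round is quiet. Every policy $\pi$ produced in a quiet round satisfies

$$\mathbb P^\pi(s_h\notin K_h^\theta)\le S\theta\qquad\text{for all }h\in[H],\ \theta\in\{\alpha,\beta\}.\tag{4}$$

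The data span all transitions out of known states.

**Lemma 2.** If $h<H$, $s\in K_h^\theta$ and $a\in\mathcal A$, then $\mathbb T_h(a)e_s=U_{h+1}\lambda$ for some $\lambda$ with $\|\lambda\|_1\lesssim1/\theta$.

### 5.2 Subspace Learning through a Zero-Sum Game

Fix $2\le h\le H$ and $t=t(h)$. For each word $y$ covering steps $t,\dots,j-1$ with $j\le h$, the minimizing player chooses a matrix $Q_y\in\mathbb R^{\Sigma\times\Sigma}$, subject to $Q_\emptyset=I$. The aim is to have $U_jQ_y\approx M_yU_t$. The maximizing player chooses a plan $\nu$. For $j<h$, put

$$\mathrm{loss}_{yoa}(Q)=\big|\hat X_{j+1}Q_{yoa}-\hat Y_j(o,a)Q_y\big|+\zeta\big(|Q_y|+|Q_{yoa}|\big).$$

The payoff sums over all these words:

$$\mathrm{cost}(\nu,Q)=\sum_{y,o,a}\nu(yoa)\,\mathrm{loss}_{yoa}(Q).$$

It is nonnegative, linear in $\nu$, and convex and piecewise linear in $Q$. Plans form a polytope. Introduce a variable for each absolute value and dualize the inner maximum. Then $\min_Q\max_\nu\mathrm{cost}$ becomes a linear program of size $(AO)^{O(L)}$. Its primal and dual solutions give a pair $(\hat Q,\hat\nu)$ with

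$$\mathrm{cost}(\nu,\hat Q)\le\mathrm{cost}(\hat\nu,Q)\qquad\text{for all }\nu,Q.\tag{5}$$

The game has two outputs.

- For $z\in\mathcal Z_h$, the matrix $R_z\in\mathbb R^{O\times k}$ holds the top $k$ left singular vectors of $\hat X_h\hat Q_z$. It is padded with zero columns if $k>O$.
- The policy $\pi^{(h)}$ follows $\bar\pi$ for the first $t-2$ actions and plays uniformly at step $t-1$; both parts are empty if $t=1$. It then executes $\hat\nu$ on steps $t,\dots,h-1$, and plays uniformly afterwards.

**Lemma 3.** In a quiet round, for every $2\le h\le H$ and every plan $\nu$,

$$\sum_{z\in\mathcal Z_h}\nu(z)\,\big\|(I-R_zR_z^\top)\,\mathbb O_hM_zU_{t(h)}\big\|_2\lesssim\beta .$$

### 5.3 Optimistic Dynamic Programming over Sketches

We represent a value vector by its link $f$, and pass only the rounded sketch $R_z^\top f$ between steps. A *node* at step $h$ is a pair $m=(z,\omega)$ with $z\in\mathcal Z_h$, $\omega\in\alpha\mathbb Z^k$ and $\|\omega\|_\infty\le2BO+1$. Its *cell* is

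$$\mathcal F(m)=\{f\in[-B,B]^O:\ \|R_z^\top f-\omega\|_\infty\le\alpha\}.$$

At steps $1$ and $H+1$ we take $R_z=0$ and allow only $\omega=0$. For each window, the cells cover $[-B,B]^O$. Step 1 has a single node, the *root*.

All nodes at step $H+1$ are *live*. Working backwards, a node $m=(z,\omega)$ at step $h$ is live if it has a *certificate*, which consists of:

- a vector $f\in\mathcal F(m)$;
- for each $o$, a distribution $p(a,m'\mid o)$ on pairs in which $m'$ is a live node at step $h+1$ whose window is a suffix of $zoa$;
- a vector $f_{o,a,m'}\in\mathcal F(m')$ for each triple of positive probability.

These must satisfy the empirical Bellman constraint

$$\Big\|f^\top\hat X_h-\sum_{o,a,m'}p(a,m'\mid o)\big(\hat W_h(o,a)+f_{o,a,m'}^\top\hat Y_h(o,a)\big)\Big\|_\infty\le B\zeta.\tag{6}$$

Multiply the inequalities defining $\mathcal F(m')$ by $p(a,m'\mid o)$. All constraints are then linear in $f$, $p$ and the products $p(a,m'\mid o)f_{o,a,m'}$, so a linear program decides liveness. We store one certificate for each live node. At the root we choose one that maximizes $f^\top\hat x$, where $\hat x$ is the first column of $\hat X_1$.

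The policy $\hat\pi\in\Pi$ is a finite-state controller started at the root $m_1$. At node $m_h$ it sees $o_h$ and draws $(a_h,m_{h+1})$ from the stored $p(\cdot\mid o_h)$. Let $f_h$ be the stored vector $f$ of $m_h$.

**Lemma 4 (Optimism).** In every round the root is live, and $\mathbb E[f_1(o_1)]\ge v^\star-2B\zeta$.

**Lemma 5 (Accuracy).** In a quiet round, $\mathbb E[f_1(o_1)]-v(\hat\pi)\lesssim\alpha$.

Together these give our main result.

**Theorem 3 (Main).** Let $\mathcal P$ be a $\gamma$-observable POMDP, and set $\alpha=\epsilon(SAOH/\gamma)^{-C_0}$ for a large absolute constant $C_0$. Without privileged information, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most

$$(SAOH/\gamma)^{C}\,\epsilon^{-8}\log(1/\delta)\ \text{ episodes}\quad\text{and}\quad(AO)^{C\gamma^{-1}\log(SAOH/\epsilon)}\,\mathrm{polylog}(1/\delta)\ \text{ time.}$$

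## 6 Concluding Remarks

In observable POMDPs, privileged information is not needed to combine polynomial sample complexity with the optimal quasi-polynomial running time. It still gives sharper sample bounds. We have not optimized the polynomial in Theorem 3, and we do not know whether $\epsilon^{-2}$ is attainable in the same time without states. Our policies are finite-state controllers, whereas those of [1] depend only on a window. We have not treated the multi-agent setting of [1].

## References

[1] Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS 2024. arXiv:2412.00985.

[2] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[3] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS 2022. arXiv:2206.03446.

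[4] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

[5] E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI 2007.

[6] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.

[7] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.

[8] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS 2020.

[9] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[10] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

[11] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML 2023.

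[12] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[13] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[14] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI 2003.

[15] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NeurIPS 2007.

[16] D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. Games Econ. Behav., 1996.

[17] T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini. Invariant measure for quantum trajectories. arXiv:1703.10773.

[18] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. Electron. J. Combin., 2008.

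# Supplementary Materials

## A Missing Details in Sections 2 and 3

**Proof of Lemma 1.** By scaling, Assumption 1 gives $\|\mathbb O_hv\|_1\ge\gamma\|v\|_1$ whenever $\mathbf 1^\top v=0$.

(a) Let $c=\mathbf 1^\top v=\mathbf 1^\top\mathbb O_hv$, so that $|c|\le\|\mathbb O_hv\|_1$. For any $s$, the vector $v-ce_s$ sums to zero. Hence $\|v\|_1\le|c|+\gamma^{-1}(\|\mathbb O_hv\|_1+|c|)\le\kappa\|\mathbb O_hv\|_1$.

(b) By (a), the functional $\mathbb O_hv\mapsto\phi^\top v$ is well defined on the range of $\mathbb O_h$ and has norm at most $\kappa\|\phi\|_\infty$ with respect to $\ell_1$. Extend it to $\mathbb R^O$ by the Hahn–Banach theorem.

(c) Apply the zero-sum inequality to $v_s=\langle g,N_s\rangle$ for a standard Gaussian vector $g$. Then take expectations, using $\mathbb E|\langle g,N\rangle|=\sqrt{2/\pi}\,\|N\|$. ∎

Put $q=k+1$. For a positive semidefinite matrix $G$, define

$$\Phi_x(G)=x^{-1}\det(I+xG)^{1/q},\qquad\Phi(G)=\inf_{x>0}\Phi_x(G).$$

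The potential $\Phi$ is monotone in the semidefinite order. It satisfies $\Phi(G)\ge\sigma_q(G)$, because $\det(I+xG)\ge(x\sigma_q(G))^q$. Taking $x=q/S$ gives $\Phi(I_S)\le eS/q\le2S$.

The function $\psi$ is convex and increasing on $[0,\infty)$, where $\psi(u)\le u$. Also, $\psi(u)/u^2=\int_0^1\frac{w\,dw}{1+uw}$ is decreasing on $(-1,\infty)$.

**Lemma 6 (One observation).** For vectors $(g_s)_{s\in\mathcal S}$, let $G=\sum_sg_sg_s^\top$ and $G_o=\sum_s\mathbb O_h(o\mid s)g_sg_s^\top$. Then $\sum_o\Phi(G_o)\le(1-c_k)\Phi(G)$.

**Proof.** If $\operatorname{rank}G<q$, then every $G_o\preceq G$ also has rank below $q$, and letting $x\to\infty$ shows that both sides vanish. So assume $\operatorname{rank}G\ge q$.

*Choice of scale.* The function $\tau(x)=\operatorname{tr}(xG(I+xG)^{-1})$ increases from $0$ to $\operatorname{rank}G$, and

$$\frac{d}{dx}\log\Phi_x(G)=\frac{\tau(x)-q}{qx}.$$

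So there is $x^*\in(0,\infty]$ such that $\tau(x)\uparrow q$ and $\Phi_x(G)\to\Phi(G)$ as $x\uparrow x^*$. Fix $x<x^*$ with $\tau=\tau(x)>1$.

*Normalization.* Put

$$Z=(I+xG)^{-1/2},\qquad v_s=\sqrt x\,Zg_s,\qquad P=\sum_sv_sv_s^\top=I-Z^2 .$$

Then $0\preceq P\preceq I$ and $\operatorname{tr}P=\tau$. The numbers $p_o=\tau^{-1}\sum_s\mathbb O_h(o\mid s)\|v_s\|_2^2$ sum to one. If $p_o=0$ then $G_o=0$, and we omit that $o$. Otherwise set

$$E_o=p_o^{-1}\sum_s\mathbb O_h(o\mid s)v_sv_s^\top-P.$$

This is a difference of two positive semidefinite matrices of trace $\tau$, so $\operatorname{tr}E_o=0$ and $\|E_o\|_F\le2q$. Moreover, $I+E_o=Z(I+(x/p_o)G_o)Z\succ0$. Therefore

$$\Phi(G_o)\le\Phi_{x/p_o}(G_o)=\Phi_x(G)\,p_o\det(I+E_o)^{1/q}.\tag{7}$$

*The determinant.* The eigenvalues $u_i$ of $E_o$ lie in $(-1,\|E_o\|_F]$ and sum to zero. Since $\psi(u)/u^2$ is decreasing, we obtain the standard self-concordance bound

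$$-\log\det(I+E_o)=\sum_i\psi(u_i)\ge\psi(\|E_o\|_F).$$

For $0\le u\le2$ we have $e^{-u}\le1/(1+u)\le1-u/3$. Hence

$$\det(I+E_o)^{1/q}\le1-\frac{\psi(\|E_o\|_F)}{3q}.\tag{8}$$

*Observability.* The matrices $N_s=v_sv_s^\top-\tau^{-1}\|v_s\|_2^2P$ sum to zero, and $\sum_s\mathbb O_h(o\mid s)N_s=p_oE_o$. The latter sum is zero for the omitted $o$. Evaluating the quadratic form of $N_s$ in the direction $v_s$, and using $P\preceq I$, gives $\|N_s\|_F\ge(1-1/\tau)\|v_s\|_2^2$. By Lemma 1(c),

$$\sum_op_o\|E_o\|_F\ge\gamma\sum_s\|N_s\|_F\ge\gamma(\tau-1).\tag{9}$$

Now (7), (8), Jensen's inequality and (9) give

$$\sum_o\Phi(G_o)\le\Phi_x(G)\Big(1-\frac{\psi(\gamma(\tau-1))}{3q}\Big).$$

Letting $x\uparrow x^*$ finishes the proof. ∎

**Proof of Theorem 1.** For a nonnegative matrix $M$ with rows $m_s^\top$, define

$$G(M)=\sum_{s:\,m_s\ne0}\frac{m_sm_s^\top}{\|m_s\|_1}.$$

Multiplying $M$ on the left by $D_h(o)$ multiplies the $s$-th summand by $\mathbb O_h(o\mid s)$. So Lemma 6 gives

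$$\sum_o\Phi\big(G(D_h(o)M)\big)\le(1-c_k)\,\Phi(G(M)).$$

Transitions cannot increase $G$. For a column-stochastic $\mathbb T$ and any vector $w$, the Cauchy–Schwarz inequality gives, with zero rows omitted,

$$w^\top G(\mathbb TM)w=\sum_{s'}\frac{\big(\sum_s\mathbb T_{s's}\,m_s^\top w\big)^2}{\sum_s\mathbb T_{s's}\|m_s\|_1}\le\sum_{s',s}\mathbb T_{s's}\frac{(m_s^\top w)^2}{\|m_s\|_1}=w^\top G(M)w.$$

Since $\sum_a\nu(zoa)=\nu(z)$, these two facts imply

$$\sum_{o,a}\nu(zoa)\,\Phi(G(M_{zoa}))\le(1-c_k)\,\nu(z)\,\Phi(G(M_z)).$$

Starting from $G(I)=I$, induction yields $\sum_{z\in\Sigma^\ell}\nu(z)\Phi(G(M_z))\le2Se^{-c_k\ell}$.

Next, $M^\top M=\sum_sm_sm_s^\top\preceq|M|\,G(M)$, so $\sigma_q(M)^2\le|M|\,\Phi(G(M))$. By (2), $\sum_z\nu(z)|M_z|=S$. Cauchy–Schwarz now gives

$$\sum_z\nu(z)\sigma_q(M_z)\le\big(S\cdot2Se^{-c_k\ell}\big)^{1/2}\le2Se^{-c_k\ell/2}.$$

Finally, $\psi(1)>0.3$. Thus $c_1=\psi(\gamma)/6\ge\gamma^2\psi(1)/6\ge\gamma^2/20$. For $k=\lceil1/\gamma\rceil$ we have $\gamma k\ge1$ and $k+1\le3/\gamma$, so $c_k\ge\gamma/30$. ∎

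**Proof of Corollary 1.** Let $x=M_zb$ and $y=M_z\mathbf 1$, so that $|y|=|M_z|$. By (1), a word $z$ of positive probability contributes

$$\nu(z)\,|x|\,\Big\|\frac x{|x|}-\frac y{|y|}\Big\|_1=\nu(z)\frac{\|M_zNM_z^\top\mathbf 1\|_1}{|M_z|},\qquad\text{where }N=b\mathbf 1^\top-\mathbf 1b^\top.$$

The matrix $N$ is antisymmetric, so it has zero diagonal in the right singular basis of $M_z$. Hence $\|M_zNM_z^\top\|_F\le\sigma_1(M_z)\sigma_2(M_z)\|N\|_F$. Since $\sigma_1(M_z)\le|M_z|$ and $\|N\|_F\le2\sqrt S$, the contribution is at most $2S^{3/2}\nu(z)\sigma_2(M_z)$. Apply Theorem 1 with $k=1$. ∎

## B Missing Details in Section 4

**Proof of Proposition 1.** Take $k=\lceil1/\gamma\rceil$ and $L=\lceil60\gamma^{-1}\log(1/\xi)\rceil$. In this proof, hats refer to $\hat{\mathcal P}$ and distances are Euclidean. Let $\pi$ be a deterministic optimal policy of $\hat{\mathcal P}$, and let $b_h$ be the law of $s_h$ in $\hat{\mathcal P}$ given $(o_{1:h-1},a_{1:h-1})$.

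*Subspaces.* For $h\le L$ the window $z$ is the whole history, so $b_h$ lies in $V_z=\operatorname{span}(\hat M_z\hat\mu_1)$.

For $h>L$, put $t=h-L$. For each $s$, dynamic programming finds a state-based policy $\pi_s$ that maximizes the probability of $s_t=s$ in $\hat{\mathcal P}$. Call this maximum $\hat p(s)$, and let $p(s)$ be the corresponding probability under $\pi_s$ in $\mathcal P$. Let $V_z$ be the span of the top $k$ left singular vectors of $\hat M_z\operatorname{diag}(\hat p)$.

Apply the hypothesis to the policy that follows $\pi_s$ and then a plan $\nu$. Using (1) and summing over $s$,

$$\sum_z\nu(z)\,\big|\hat M_z\operatorname{diag}(\hat p)-M_z\operatorname{diag}(p)\big|\le S\xi.$$

Weyl's inequality and Theorem 1 then give $\sum_z\nu(z)\,\sigma_{k+1}(\hat M_z\operatorname{diag}(\hat p))\le3S\xi$.

Given the history before step $t$, the policy $\pi$ acts as a plan. Distance to a subspace is a seminorm, so we may split the conditional law of $s_t$ into point masses. Writing $z_h$ for the realized window,

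$$\hat{\mathbb E}^\pi\operatorname{dist}(b_h,V_{z_h})\le\sum_s\hat{\mathbb P}^\pi(s_t=s)\max_\nu\sum_z\nu(z)\operatorname{dist}(\hat M_ze_s,V_z)\le3S^2\xi.$$

The last step uses $\hat{\mathbb P}^\pi(s_t=s)\le\hat p(s)$ and $\hat p(s)\operatorname{dist}(\hat M_ze_s,V_z)\le\sigma_{k+1}(\hat M_z\operatorname{diag}(\hat p))$.

Let $\mathcal N_h$ be a union of grid $\xi$-nets of the unit balls of the spaces $V_z$, $z\in\mathcal Z_h$. It has at most $(AO)^L(CS/\xi)^k$ points, and $\hat{\mathbb E}^\pi\operatorname{dist}(b_h,\mathcal N_h)\le4S^2\xi$.

*Value iteration.* Set $\Gamma_{H+1}=\{0\}$. Let $\mathcal B_h$ be the set of vectors

$$\sum_o\big(\hat\rho_h(o,a_o)+\hat M_h(o,a_o)^\top\phi_o\big),\qquad a_o\in\mathcal A,\ \phi_o\in\Gamma_{h+1}.$$

For each $x\in\mathcal N_h$, put into $\Gamma_h$ a maximizer of $\phi^\top x$ over $\phi\in\mathcal B_h$. The maximization separates over $o$, so $\mathcal B_h$ is never enumerated. By induction, each vector in $\mathcal B_h$ lists the values, state by state, of an explicit policy started at step $h$. In particular it lies in $[0,H]^S$.

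Let $\underline V_h(b)=\max_{\phi\in\Gamma_h}\phi^\top b$. The maxima over $\Gamma_h$ and over $\mathcal B_h$ are $H\sqrt S$-Lipschitz functions that agree on $\mathcal N_h$. Choosing each $a_o$ as $\pi$ does gives

$$\underline V_h(b_h)\ge\hat{\mathbb E}^\pi\big[r_h+\underline V_{h+1}(b_{h+1})\mid o_{1:h-1},a_{1:h-1}\big]-2H\sqrt S\operatorname{dist}(b_h,\mathcal N_h).$$

Take expectations and sum over $h$. The policy attaining $\underline V_1(\hat\mu_1)$ is then $8S^{5/2}H^2\xi$-optimal in $\hat{\mathcal P}$. Passing to $\mathcal P$ loses at most $2H\xi$ more.

The running time is polynomial in the sizes of the model and the nets. It suffices to compute each singular subspace with additive error $\xi(AO)^{-L}$ in its residual, which affects only constants. ∎

**Proof of Theorem 2.** Put $\xi=\epsilon/(CS^{5/2}H^2)$. Part (a) is Proposition 1 with $\hat{\mathcal P}=\mathcal P$.

For (b) we use two results from the appendix of [1] on approximate belief learning. Neither assumes observability.

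- With privileged information, $\tilde O\big((S^2AHO+S^3AH)\eta^{-2}+S^4A^2H^5\eta^{-1}\big)$ episodes and polynomial time give estimates $\hat{\mathbb T},\hat{\mathbb O}$ such that, with probability $1-\delta/2$, for all $\pi\in\Pi^{\rm gen}$ and all $h$,
$$\mathbb E^\pi\big[\|(\mathbb T_h-\hat{\mathbb T}_h)(\cdot\mid s_h,a_h)\|_1+\|(\mathbb O_h-\hat{\mathbb O}_h)(\cdot\mid s_h)\|_1\big]\le C\eta.$$
- The $\ell_1$ distance between the two trajectory laws under $\pi$ is at most $\|\mu_1-\hat\mu_1\|_1$ plus the sum of these expectations over $h$.

Another $\tilde O(S\eta^{-2})$ episodes give $\|\mu_1-\hat\mu_1\|_1\le\eta$ with probability $1-\delta/2$. Take $\eta$ to be a small constant times $\xi/H$, and apply Proposition 1. ∎

## C Missing Details in Section 5

**Proof of Lemma 2.** We have $d_h(s)\ge\theta/|\Psi|$ and $|\Psi|\le1+H(2SH+1)$. Let $g$ be a link of $e_s$ at step $h$, so that $\|g\|_\infty\le\kappa$. Then

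$$\sum_og(o)M_h(o,a)d_h=\mathbb T_h(a)\operatorname{diag}(\mathbb O_h^\top g)\,d_h=d_h(s)\,\mathbb T_h(a)e_s.$$

The left side is a combination of columns of $U_{h+1}$. Dividing by $d_h(s)$ gives $\|\lambda\|_1\le\kappa O|\Psi|/\theta$. ∎

**Proof of Lemma 3.** Write $t=t(h)$. Below, $y$ denotes a word covering steps $t,\dots,j-1$.

*Step 1: the game has small value.* We construct a good reply to $\hat\nu$ by discarding the mass on unknown states. Let $P_j$ be the coordinate projection onto $K_j^\beta$. By Lemma 2, there are matrices $\Lambda_j(a)$ with

$$U_{j+1}\Lambda_j(a)=\mathbb T_j(a)P_j,\qquad|\Lambda_j(a)|\lesssim1/\beta.$$

Define $N_\emptyset=U_t$, $Q_\emptyset=I$, and

$$N_{yoa}=\mathbb T_j(a)P_jD_j(o)N_y,\qquad Q_{yoa}=\Lambda_j(a)D_j(o)N_y.$$

Then $U_jQ_y=N_y$, and $0\le N_y\le M_yU_t$ entrywise. Since diagonal matrices commute,

$$Y_j(o,a)Q_y-X_{j+1}Q_{yoa}=\mathbb O_{j+1}M_j(o,a)(I-P_j)N_y.$$

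The vector $U_t\mathbf 1$ is $A$ times the law of $s_t$ under $\pi^{(h)}$ if $t\ge2$, and $AO$ times that law if $t=1$. For each $t\le j<h$, equations (2), (1) and (4) therefore give

$$\begin{aligned}\sum_{y,o,a}\hat\nu(yoa)\,\big|Y_j(o,a)Q_y-X_{j+1}Q_{yoa}\big|&\le\sum_y\hat\nu(y)\,|(I-P_j)M_yU_t|\\&\le AO\cdot\mathbb P^{\pi^{(h)}}(s_j\notin K_j^\beta)\lesssim\beta.\end{aligned}$$

The coefficients satisfy

$$\sum_{y,o,a}\hat\nu(yoa)\,|Q_{yoa}|\lesssim\beta^{-1}\sum_y\hat\nu(y)|N_y|\le\beta^{-1}|U_t|\lesssim1/\beta.$$

The terms involving $|Q_y|$ obey the same bound, because $\sum_{o,a}\hat\nu(yoa)=O\cdot\hat\nu(y)$ and $|Q_\emptyset|=AO$. By (3), replacing the true moments by their estimates changes each residual by at most $\zeta(|Q_y|+|Q_{yoa}|)$. Summing over $j$ gives $\mathrm{cost}(\hat\nu,Q)\lesssim\beta+\zeta/\beta=2\beta$. By (5),

$$\mathrm{cost}(\nu,\hat Q)\lesssim\beta\qquad\text{for every plan }\nu.\tag{10}$$

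*Step 2: small cost implies accuracy.* Let $\Delta_y=U_j\hat Q_y-M_yU_t$. Then $\Delta_\emptyset=0$ and

$$\Delta_{yoa}=M_j(o,a)\Delta_y+\big(U_{j+1}\hat Q_{yoa}-M_j(o,a)U_j\hat Q_y\big).$$

Applying $\mathbb O_{j+1}$ to the bracket gives $X_{j+1}\hat Q_{yoa}-Y_j(o,a)\hat Q_y$. By Lemma 1(a) and (3), the bracket has norm at most $\kappa\,\mathrm{loss}_{yoa}(\hat Q)$. The earlier error $\Delta_y$ is propagated by the true operator, so (2) applies to it. Induction on the length gives

$$\sum_{z\in\mathcal Z_h}\nu(z)|\Delta_z|\le\kappa\,\mathrm{cost}(\nu,\hat Q).$$

Put $J_z=\mathbb O_hM_zU_t$ and $\hat J_z=\hat X_h\hat Q_z$. Then $|\hat J_z-J_z|\le\zeta|\hat Q_z|+|\Delta_z|$, and $\zeta|\hat Q_z|\le\mathrm{loss}_z(\hat Q)$. With (10), this yields $\sum_z\nu(z)|\hat J_z-J_z|\lesssim\beta$.

*Step 3: low rank.* By the choice of $R_z$ and Weyl's inequality,

$$\|(I-R_zR_z^\top)J_z\|_2\le\sigma_{k+1}(J_z)+2|\hat J_z-J_z|.$$

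If $t=1$, then $U_1$ has rank one and $\sigma_{k+1}(J_z)=0$. This covers every window when $1/\gamma>H$. Otherwise the window has length $L$ and $\sigma_{k+1}(J_z)\lesssim\sigma_{k+1}(M_z)$. Theorem 1 then gives $\sum_z\nu(z)\sigma_{k+1}(J_z)\lesssim e^{-\gamma L/60}\le\beta$. ∎

**Proof of Lemma 4.** A deterministic policy started at step $h$ has a value vector $\phi\in[0,H]^S$, indexed by $s_h$. Fix a link $f^\phi\in[-B,B]^O$ for each such vector. At step $H+1$ take $\phi=0$ and $f^\phi=0$.

We show by backward induction on $h\le H$ that every node $(z,\omega)$ whose cell contains $f^\phi$ has a certificate with $f=f^\phi$. Suppose the policy answers $o$ with $a_o$ and then continues with value vector $\phi_o$. Then

$$\phi=\sum_o\big(\rho_h(o,a_o)+M_h(o,a_o)^\top\phi_o\big).\tag{11}$$

Since the cells cover the cube, there is a node $m_o'$ at step $h+1$ whose window is a suffix of $zoa_o$ and whose cell contains $f^{\phi_o}$. It is live by induction, or by definition if $h=H$. Set $p(a_o,m_o'\mid o)=1$ and $f_{o,a_o,m_o'}=f^{\phi_o}$. With the true moments, the left side of (6) is zero by (11). With the estimates, it is at most $B\zeta$ by (3). This completes the induction.

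Apply the claim to an optimal policy, with link $f^\star$ at the root. The stored certificate satisfies $f_1^\top\hat x\ge f^{\star\top}\hat x$. Since $\|\hat x-\mathbb O_1\mu_1\|_1\le\zeta$ and $f^{\star\top}\mathbb O_1\mu_1=v^\star$, the lemma follows. ∎

**Proof of Lemma 5.** Fix the data and run $\hat\pi$ in $\mathcal P$. Let $f'_{h+1}=f_{o_h,a_h,m_{h+1}}$ be the vector that the certificate of $m_h$ assigns to the realized move, and read $f'_{H+1}(o_{H+1})$ as zero. Telescoping gives

$$\mathbb E[f_1(o_1)]-v(\hat\pi)=\sum_{h=1}^H\mathbb E\big[f_h(o_h)-r_h-f'_{h+1}(o_{h+1})\big]+\sum_{h=2}^H\mathbb E\big[(f'_h-f_h)(o_h)\big].\tag{12}$$

We show that every term is $\lesssim\alpha$.

*The first sum.* For a live node $m$ at step $h$, define from its certificate the row vector

$$g_m^\top=f^\top\mathbb O_h-\sum_{o,a,m'}p(a,m'\mid o)\big(\rho_h(o,a)^\top+f_{o,a,m'}^\top\mathbb O_{h+1}M_h(o,a)\big).$$

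The $h$-th term equals $\mathbb E[g_{m_h}(s_h)]$. We have $\|g_m\|_\infty\le3B$, and $\|g_m^\top U_h\|_\infty\le2B\zeta$ by (3) and (6). For $h=1$ the term is at most $2B\zeta$, because $\mu_1$ is a column of $U_1$.

For $h\ge2$, condition on $(s_{h-1},a_{h-1},m_h)$. The node $m_h$ is drawn before the transition, so $s_h$ has conditional law $\mathbb T_{h-1}(a_{h-1})e_{s_{h-1}}$. If $s_{h-1}\in K_{h-1}^\alpha$, Lemma 2 shows that the conditional mean is $\lesssim\zeta/\alpha$. By (4), the remaining case has probability at most $S\alpha$. So the term is $\lesssim\alpha$.

*The second sum.* Fix $h\ge2$ and $t=t(h)$. Let $w=f'_h-f_h$, and let $z$ be the realized window. Both vectors lie in $\mathcal F(m_h)$, so $\|w\|_\infty\le2B$ and $\|R_z^\top w\|_\infty\le2\alpha$. Splitting any $x\in\mathbb R^O$ as $R_zR_z^\top x+(I-R_zR_z^\top)x$ gives

$$|w^\top x|\lesssim\alpha\|x\|_1+\|(I-R_zR_z^\top)x\|_2.\tag{13}$$

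Condition on everything, including the states, up to the draw of $(a_{t-1},m_t)$. For $t=1$ there is no conditioning. Let $u$ be the conditional law of $s_t$. If $t=1$ or $s_{t-1}\in K_{t-1}^\alpha$, then $u=U_t\lambda$ with $\|\lambda\|_1\lesssim1/\alpha$, by the definition of $U_1$ or by Lemma 2. By (4), the remaining case contributes at most $2BS\alpha$.

Let $\mathbf m=(m_{t+1},\dots,m_h)$, and let $\nu(z,\mathbf m)$ be the product of the controller's probabilities along $(z,\mathbf m)$. Then $\nu(z)=\sum_{\mathbf m}\nu(z,\mathbf m)$ defines a plan. The conditional probability of $(z,\mathbf m,o_h=\cdot)$ is

$$\nu(z,\mathbf m)\,\mathbb O_hM_zu=\nu(z,\mathbf m)\,J_z\lambda,\qquad\text{where }J_z=\mathbb O_hM_zU_t.$$

The vector $w$ is determined by $(z,\mathbf m)$, and $\sum_z\nu(z)\|J_z\lambda\|_1=1$. By (13) and Lemma 3, the conditional mean of $w(o_h)$ is

$$\lesssim\alpha+\|\lambda\|_1\sum_z\nu(z)\,\|(I-R_zR_z^\top)J_z\|_2\lesssim\alpha+\beta/\alpha=2\alpha.$$

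Summing the terms of (12) proves the lemma. ∎

**Proof of Theorem 3.** *Correctness.* Event (3) holds with probability at least $1-\delta/2$. The root can fail to be live only outside this event, and in that case the algorithm stops with an arbitrary policy. On the event, Lemmas 4 and 5 show that the candidate from a quiet round satisfies $v^\star-v(\hat\pi)\lesssim\alpha$. The hidden exponent does not depend on $\alpha$, so this gap is at most $\epsilon/2$ once $C_0$ is large. With $\lesssim\epsilon^{-2}\log(1/\delta)$ rollouts, all final estimates are $\epsilon/4$-accurate with probability $1-\delta/2$. The returned policy is then $\epsilon$-optimal.

*Episodes.* There are $2SH+1$ rounds, and each uses $\lesssim\zeta^{-2}\log(1/\delta)=\alpha^{-8}\log(1/\delta)$ episodes. Every policy played lies in $\Pi$.

*Time.* Each game is a linear program of size $(AO)^{O(L)}$. Each step has at most $(AO)^L(CBO/\alpha)^k$ nodes, and each node requires a linear program of size polynomial in that number. The coefficients are the parameters, the empirical moments and the matrices $R_z$. Stored certificates are never used as coefficients, so bit lengths do not accumulate across steps.

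Exact singular vectors are not needed. Lemmas 4 and 5 use only $\|R_z\|_2\le2$ and the conclusion of Lemma 3. Both hold for rational approximations that change each residual by at most $\beta(AO)^{-L}$. Executing a policy in $\Psi$ involves at most one nested call per earlier round.

If $1/\gamma\le H$, then $\log(BO/\alpha)=O(\log n)$, so both $L$ and $k\log(CBO/\alpha)$ are $O(\gamma^{-1}\log n)$. If $1/\gamma>H$, then $L=H<1/\gamma$ and $k=1$, and the same bounds hold because $\log(1/\gamma)\le1/\gamma$. In both cases the total time is $(AO)^{O(\gamma^{-1}\log n)}\,\mathrm{polylog}(1/\delta)$. ∎
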